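# Policy Learning with Adaptively Collected Batches: The Minimax Rate of Every Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment run to learn a personalized dose or price can usually be redesigned only a few times. We determine what each redesign is worth. Covariates lie in $[0,1]^p$, treatments lie in $[0,1]^q$, and the benchmark is the best Lipschitz policy. The mean outcome is only assumed to be Lipschitz in the treatment. With $T$ units in $B$ batches, the minimax regret of the learned policy is $T^{-1/(2+d_B)}$ up to logarithmic factors, where
$$d_B=\frac{p^{B+1}-q^{B+1}}{p^B-q^B}\quad(p\ne q),\qquad d_B=p+\frac pB\quad(p=q).$$
Every additional batch therefore improves the exponent. More generally, we find the minimax exponent for every schedule of batch sizes. It is governed by a weighted geometric mean of the sizes, in which their order matters. This gives the pilot size at which a pilot starts to help, and the exact effect of delayed outcomes on the exponent. We also prove a strict batch hierarchy for finitely many arms.

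## 1 Introduction

Many personalized decisions concern a quantity, such as the dose given to a patient or the discount offered to a customer. Policy learning seeks a rule for such decisions that does as well as the best rule in a given class, without a functional form for the outcome (Kitagawa and Tetenov, 2018; Kallus and Zhou, 2018; Athey and Wager, 2021).

Zhan, Ren, Athey and Zhou (2024) extended this theory to adaptively collected data. When each of $K$ arms has assignment probability at least $g_t$ at time $t$, they show that the worst-case regret scales as $(\sum_t g_t)^{-1/2}$. Since $g_t\le1/K$, this guarantee is best under uniform randomization, and adaptivity appears only as a cost. They close by proposing that model-free policy learning be carried over to batched experiments and their design.

We take up that proposal. How much better can the learned policy be if the experimenter may look at the outcomes once, or twice, or $B-1$ times? How should the units be divided among the batches? Three obstacles stand in the way.

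First, successive elimination does not help. If the best treatment beats all others by $\epsilon$, then no treatment can be discarded until it has been measured to precision $\epsilon$.

Second, an early batch must judge a range of treatments by the value that later batches could extract from it. This value is a nested average of maxima, and it must be estimated with no feedback inside the batch.

Third, a lower bound must follow what the experimenter knows after each batch. A bound on the total information cannot distinguish $B$ batches from $B+1$.

### 1.1 Our Contributions and Related Work

We make two main contributions. The first is a lower bound for every schedule of batch sizes (Theorem 1). The second is a design that attains its exponent (Theorem 2). Each batch of the design is a randomized trial with a fixed, known propensity function, and the design needs no knowledge of the covariate distribution.

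For one covariate and one dose, the minimax rates with one, two and three batches are
$$T^{-1/4},\qquad T^{-2/7},\qquad T^{-3/10},$$
and the rate with $B$ batches is $T^{-B/(3B+1)}$. In this case a pilot improves the exponent exactly when it is polynomially larger than $T^{3/4}$. Theorem 3 shows that a strict hierarchy also occurs with finitely many arms, with no smoothness of the outcome and with the learned policy required to lie in the class.

The closest earlier bound for our policy class is due to Cesa-Bianchi et al. (2017); see also Krishnamurthy et al. (2020). Their fully sequential algorithm has cumulative regret $\tilde O(T^{1-1/(2+p+q)})$, which yields a learned policy with regret $\tilde O(T^{-1/(2+p+q)})$. They note that the lower bound of Slivkins (2014) does not appear to cover Lipschitz policies. Our results show that this rate for the learned policy is optimal for one batch, and that two batches improve on it polynomially.

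Pacchiano et al. (2023) and Maiti et al. (2026) separate adaptive from non-adaptive designs for specially constructed reward classes and linear action sets. Like Maiti et al., and like Kong et al. (2020), we use the fact that estimating an optimal value can be cheaper than finding an optimizer. Those papers do not give rates as a function of the number of batches.

### 1.2 Other Related Work

Bibaut et al. (2021) and Jin et al. (2022) study policy learning when the adaptive design is given. Kato et al. (2024) optimize the design for a fixed set of arms.

For cumulative regret with two arms, about $\log\log T$ batches recover the fully sequential rate (Perchet et al., 2016; Jiang and Ma, 2024). For best-arm identification without covariates, extra rounds change the worst-case sample size by iterated logarithms (Agarwal et al., 2017). Canonne and Gur (2018) prove a round hierarchy in property testing.

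Our estimator combines sparse sampling (Kearns et al., 2002), the standard median trick, and multilevel Monte Carlo for nested expectations (Giles, 2008; Giles and Goda, 2019; Syed and Wang, 2023). Andoni et al. (2010) use a related hierarchical subsampling for edit distance. Our lower bound combines round elimination with moment matching (Lepski et al., 1999; Wu and Yang, 2019).

## 2 Batched Policy Learning

Let $\mathcal X=[0,1]^p$ and $\mathcal W=[0,1]^q$, both with the supremum norm. A *schedule* is a vector $\mathbf n=(n_1,\dots,n_B)$ of positive integers, with total $T=\sum_jn_j\ge16$.

Batch $j$ has $n_j$ units, whose covariates $X_t$ are i.i.d. from $P_X$. Their treatments $W_t$ may depend on all data from earlier batches, on all covariates in the current batch, and on private randomness. The outcomes $Y_t$ are revealed when the batch ends. They are conditionally independent, with a law that depends only on $(X_t,W_t)$ and has mean $\mu(X_t;W_t)$.

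**Assumption 1.** The data generating process has:

(a) Bounded outcomes: $Y_t\in[0,1]$.

(b) Lipschitz response: $|\mu(x;w)-\mu(x;w')|\le\|w-w'\|$ for all $x,w,w'$.

The distribution $P_X$ is arbitrary, and $\mu$ need only be measurable in $x$.

### 2.1 Policies and Metrics

The value of a policy $\pi:\mathcal X\to\mathcal W$ is $Q(\pi)=\mathbb E[\mu(X;\pi(X))]$. Let $\Pi$ be the class of $1$-Lipschitz policies. After the last batch, the learner returns a measurable policy $\hat\pi$, which need not belong to $\Pi$. Its regret is
$$R(\hat\pi)=\sup_{\pi\in\Pi}Q(\pi)-Q(\hat\pi).$$

Let $\mathfrak R(\mathbf n)$ be the infimum, over designs and learners, of the largest expected regret under Assumption 1. Let $\mathfrak R_B(T)$ be the same quantity for experiments with at most $T$ units and at most $B$ batches, where each batch size may depend on earlier data. Since units can be ignored,
$$\mathfrak R(T,\dots,T)\le\mathfrak R_B(T)\le\mathfrak R(\lfloor T/B\rfloor,\dots,\lfloor T/B\rfloor).\tag{1}$$

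Constants $c_1,c_2,c_3>0$ depend only on $p$ and $q$. The *dyadic rounding* of $h\in(0,1]$ is the power of two in $(h/2,h]$.

### 2.2 Schedule Complexity

**Definition 1.** Put $\rho=q/p$, $\sigma_k=1+\rho+\dots+\rho^{k-1}$ and $d_k=q+p/\sigma_k$. For a nonempty set of batches $S=\{j_1<\dots<j_k\}$, its effective sample size is
$$N_S=\prod_{i=1}^k n_{j_i}^{\,\rho^{k-i}/\sigma_k}.$$
The *resolution* of the schedule is
$$\epsilon(\mathbf n)=\min_{S\neq\emptyset}\ \max\Big\{N_S^{-1/(2+d_{|S|})},\ \max_{j\in S}n_j^{-1/(2+p)}\Big\}.$$

This $d_k$ agrees with the formula in the abstract. It is strictly decreasing in $k$, and $d_k-p=p\rho^k/\sigma_k>0$. Hence
$$\epsilon(n,\dots,n)=n^{-1/(2+d_B)}.\tag{2}$$

To interpret the definition, fix a target regret $\epsilon$. Suppose a good treatment has been located to within $h$, and the next batch must locate it to within $h'$. Each of $h'^{-p}$ covariate cells then has $(h/\epsilon)^q$ treatments to try, at $\epsilon^{-2}$ units each. In addition, a cell of side $\epsilon$ must receive enough units for one such trial. This suggests the cost
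$$\Gamma_\epsilon(h,h')=\epsilon^{-2}\max\big\{h'^{-p}(h/\epsilon)^q,\ \epsilon^{-p}\big\}.$$
The resolution is the smallest $\epsilon$ that the schedule can reach at these costs.

**Lemma 1.**

(a) If $\epsilon=\epsilon(\mathbf n)<1$, there are batches $j_1<\dots<j_k$ and scales $1=h_0>\dots>h_k=\epsilon$ with $n_{j_i}\ge\Gamma_\epsilon(h_{i-1},h_i)$ for all $i$.

(b) If $0<\epsilon<\epsilon(\mathbf n)$, there are scales $1=h_0\ge\dots\ge h_B>\epsilon$ with $n_j\le\Gamma_\epsilon(h_{j-1},h_j)$ for all $j$.

The proof is in Appendix B.

## 3 Regret Lower Bound

**Theorem 1.** For every schedule,
$$\mathfrak R(\mathbf n)\ge\frac{c_1\,\epsilon(\mathbf n)}{B^2\log^{5/2}T}.$$
The bound holds even if $P_X$ is uniform, $\mu$ is also $1$-Lipschitz in $x$, and some member of $\Pi$ is optimal among all policies.

### 3.1 Proof of Theorem 1

We hide a good treatment at a location that varies randomly at every scale. The first lemma ensures that trying a treatment on few units reveals almost nothing about this location. It is proved in Appendix B.

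**Lemma 2.** Let $L\ge1$ be an integer and $\gamma=1/(4L^2)$. There are distributions $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,0]\cup\{\gamma\}$, with $\nu_1(\{\gamma\})\ge1/2$, that have the following property. Draw $z\sim\nu_i$ and then $M$ independent $\mathrm{Bern}(1/2+\Delta z)$ coins. If $16M\Delta^2\le1$, the laws of the coins for $i=0$ and $i=1$ are within total variation distance $2^{-L}$.

We next describe a family of random instances on general spaces $\mathcal X$ and $\mathcal W$.

- Let $\mathcal C_0,\dots,\mathcal C_{B+1}$ be successively finer finite partitions of $\mathcal X$. Cells of $\mathcal C_j$ have mass at most $v_j$, and $C_j(x)$ is the one containing $x$. The $D$ cells of $\mathcal C_{B+1}$ are the *strata*.
- Partition $\mathcal W$ into finitely many *bins*.
- Attach independent variables $\xi_{j,C}$ to the cells $C\in\mathcal C_j$, for $0\le j\le B$. The *target bin* $G(x)$ is a function of $(\xi_{j,C_j(x)})_{j=0}^B$. For every $x$, every bin $g$ and every $j\le B$, suppose that
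$$\mathbb P\big(G(x)=g\mid \xi_{i,C_i(x)},\ i<j\big)\le r_j.\tag{3}$$
- Given $\xi$, each stratum–bin pair has an independent *height* $z$. Its law is $\nu_1$ if the bin is the stratum's target, and $\nu_0$ otherwise.
- Outcomes are Bernoulli with mean $1/2+\phi(x,w)z$. Here $z$ is the height of the pair containing $(x,w)$, and $\phi$ is a fixed function with values in $[0,\Delta]$.

**Lemma 3.** Let $m$ be a positive integer with $16Bm\Delta^2\le1$. For every design, learner and $x\in\mathcal X$,
$$\mathbb P\big(\hat\pi(x)\in G(x)\big)\le D2^{-L}+r_B+\sum_{j=1}^B\frac{n_jv_jr_{j-1}}{m}\,\mathbb P\big(\mathrm{Bin}(n_j,v_{B+1})\ge m\big).$$

*Proof.* Give each pair a sequence of $\mathrm{Bern}(1/2+\Delta z)$ coins. The $i$-th unit in the pair receives the $i$-th coin as its outcome with probability $\phi/\Delta$, and a fresh fair coin otherwise. This reproduces the experiment. Call the first $Bm$ coins the *head* of the sequence and the rest its *tail*.

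Now change the law of every target pair. Draw its head from the $\nu_0$-mixture, and draw its tail from the conditional law of the $\nu_1$-mixture given that head. By Lemma 2, this changes any probability by at most $D2^{-L}$.

Under the new law, we may draw in advance, for every pair, a head, an on-target tail and an off-target tail, all independently of $\xi$. Condition on these, on the covariates and on all auxiliary randomness.

A pair is *opened* in the first batch in which it receives more than $m$ units. A pair that has not been opened uses only its head. Thus $\xi$ affects the experiment only by deciding which tail each opened pair uses.

Define the *blind run* by one further change. For each $j$, every pair opened in batch $j$ whose stratum lies in $C_j(x)$ uses its off-target tail. The blind run equals the true run unless, in some batch $j$, the blind run opens a target pair inside $C_j(x)$.

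Fix $0\le j\le B$. Because $C_j(x)\subseteq C_{j'}(x)$ for $j'\le j$, the first $j$ batches of the blind run depend on $\xi$ only through targets outside $C_j(x)$. These targets do not involve the variables
$$\{\xi_{i,C}: i\ge j,\ C\subseteq C_j(x)\}.$$
Condition on all the other variables. If $j<B$, this fixes the pairs opened in batch $j+1$. By (3), each such pair inside $C_{j+1}(x)$ is a target pair with probability at most $r_j$. If $j=B$, it fixes the output of the blind run, whose treatment at $x$ lies in $G(x)$ with probability at most $r_B$.

It remains to count opened pairs. Call a unit *crowded* if its stratum contains at least $m$ other units of the same batch. Each pair opened in batch $j$ contains more than $m$ crowded units of that batch. The expected number of crowded units of batch $j$ in $C_j(x)$ is at most $n_jv_j\,\mathbb P(\mathrm{Bin}(n_j,v_{B+1})\ge m)$. A union bound completes the proof. ∎

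**The instance.** Put $\epsilon=\epsilon(\mathbf n)/2$. Take $h_0,\dots,h_B$ from Lemma 1(b), and set $h_{B+1}=\epsilon$. Let $s_j$ be the dyadic rounding of $h_j$, and let $\mathcal C_j$ consist of the dyadic cubes of side $s_j$. Take $P_X$ uniform, so that $v_j=s_j^p\le h_j^p$. Since $\epsilon(\mathbf n)\ge T^{-1/(2+p)}$, we have $D\le4^pT$. Set
$$L=\lceil\log_2T\rceil+2p+5,\quad \tau=\frac1{8p(B+2)},\quad\lambda=\frac\tau{B+2},\quad m=\lceil BL\epsilon^{-2}\rceil.$$
Let $\Delta$ be the dyadic rounding of $\lambda\epsilon/(128\sqrt L)$. Then $16Bm\Delta^2\le1$ and $m\ge2\epsilon^{-2}+L$.

The bins are the dyadic cubes of side $2\Delta$. Let $\xi_{j,C}$ be uniform on $2\Delta\mathbb Z^q\cap[0,\lambda s_j]^q$. Let $G(x)$ be the bin with lower corner $\sum_{j=0}^B\xi_{j,C_j(x)}$. Then (3) holds with
$$r_j=\Big(\frac{2\Delta}{\lambda s_j}\Big)^q\le\frac1{32}\Big(\frac\epsilon{h_j}\Big)^q.$$

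Let $F$ be the set of $x$ with $\mathrm{dist}(x,\partial C_j(x))\ge\tau s_j$ for all $0\le j\le B+1$. Define $F'$ in the same way with $2\tau$ in place of $\tau$. A union bound gives $P_X(F')\ge1-4p\tau(B+2)=1/2$. Take
$$\phi(x,w)=\min\big\{\mathrm{dist}(w,\text{boundary of its bin}),\ \mathrm{dist}(x,\mathcal X\setminus F)\big\}.$$
The function $\phi$ vanishes on the boundaries of bins and strata, and $|z|\le1$. Hence $\mu$ is $1$-Lipschitz in each argument.

**The benchmark.** For a stratum $C$, set $\xi_{B+1,C}=(\Delta,\dots,\Delta)$ if its target has height $\gamma$, and $\xi_{B+1,C}=0$ otherwise. Define
$$\pi^\circ(x)=\sum_{j=0}^{B+1}\xi_{j,C_j(x)}\min\Big\{1,\frac{\mathrm{dist}(x,\partial C_j(x))}{\tau s_j}\Big\}.$$
The $j$-th term vanishes on the boundaries of its cells and is $1/(B+2)$-Lipschitz inside them. Also $\pi^\circ$ takes values in $[0,\tau]^q$. Thus $\pi^\circ\in\Pi$.

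On $F$, this policy selects the center of the target bin when its height is $\gamma$. Otherwise it selects a corner, where $\mu=1/2$. Off $F$, every treatment has mean $1/2$. So $\pi^\circ$ is optimal at every $x$. For $x\in F'$ we have $\mathrm{dist}(x,\mathcal X\setminus F)\ge\tau s_{B+1}\ge\Delta$. Therefore
$$\mathbb E\,Q(\pi^\circ)\ge\frac12+\frac{\gamma\Delta}4.$$

**The learner.** In Lemma 3, both $D2^{-L}$ and $r_B$ are at most $1/32$. By Lemma 1(b), each batch satisfies at least one of the following.

- $n_j\epsilon^2\le h_j^{-p}(h_{j-1}/\epsilon)^q$. Its term in the sum is then at most $1/(32m\epsilon^2)\le1/(32B)$.
- $n_j\epsilon^2\le\epsilon^{-p}$. The binomial mean is then at most $\epsilon^{-2}$, so its term is at most $n_je^{-L}$ by Lemma 6 in Appendix A.

Since $Te^{-L}\le1/32$, we obtain $\mathbb P(\hat\pi(x)\in G(x))\le1/8$ for every $x$. Moreover, $\mu(x;w)\le1/2+\gamma\Delta\mathbf 1\{w\in G(x)\}$. Hence $\mathbb E\,Q(\hat\pi)\le1/2+\gamma\Delta/8$.

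The regret, averaged over instances, is at least $\gamma\Delta/8$. Substituting the values of $\gamma$ and $\Delta$ proves the theorem. ∎

## 4 Regret Upper Bound

The idea is easiest to see for $p=q=1$ and $B=2$. Split the covariate interval into $\epsilon^{-1/2}$ groups, each with $\epsilon^{-1/2}$ strata. Split the doses into $\epsilon^{-1/2}$ ranges, each with $\epsilon^{-1/2}$ doses.

The first batch chooses a range for each group. It tries each range at full precision in only a few random strata of the group, and at lower precision in more strata. The second batch chooses a dose for each stratum within the selected range. Each batch needs about $\epsilon^{-7/2}$ units, whereas trying every dose in every stratum needs $\epsilon^{-4}$.

### 4.1 The Policy Learning Algorithm

The algorithm applies to general spaces $\mathcal X$ and $\mathcal W$, and uses only Assumption 1(a).

**Definition 2.** A *nested class* $\mathcal N$ of depth $H$ is specified by:

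(a) Measurable partitions $\mathcal C_0=\{\mathcal X\},\mathcal C_1,\dots,\mathcal C_H$, where each cell of level $\ell-1$ splits into $k_\ell$ children. The $D=k_1\cdots k_H$ cells of level $H$ are the *strata*.

(b) A root label $a_0$ and, for each label $a$ of level $\ell-1$, a nonempty set $\mathcal A_\ell(a)$ of at most $b_\ell$ labels of level $\ell$. Labels of level $H$ are treatments.

A member of $\mathcal N$ gives $\mathcal X$ the label $a_0$. It gives each level-$\ell$ cell a label in $\mathcal A_\ell(a)$, where $a$ is the label of its parent. It treats each stratum according to that stratum's label.

For a stratum $C$, put $V(C,w)=\mathbb E[\mu(X;w)\mathbf 1\{X\in C\}]$. For a cell $C$ and label $a$ of level $\ell-1$, and each child $C'$ of $C$, put
$$U(C',a)=\max_{a'\in\mathcal A_\ell(a)}V(C',a'),\qquad V(C,a)=\frac1{k_\ell}\sum_{C'}U(C',a).\tag{4}$$
Backward induction gives $D\,V(\mathcal X,a_0)=\max_{\pi\in\mathcal N}Q(\pi)$.

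A *request* names a stratum $C$ and a treatment $w$. Its answer will be an independent random variable with mean $V(C,w)$ and variance at most $P_X(C)$. In Sections 4 and 5, let $L=\lceil2\log_2T\rceil$. For $1\le i\le L$, define estimators recursively, using fresh randomness in every evaluation.

- For a stratum, $\widehat V_i(C,w)$ is the average of the answers to $2^i$ requests.
- $\widehat U_i(C',a)$ is the maximum, over $a'\in\mathcal A_\ell(a)$, of the median of $2L-1$ copies of $\widehat V_i(C',a')$. Also set $\widehat U_0=0$.
- For any other cell, draw independent uniform children $C_{us}$ and set
$$\widehat V_i(C,a)=\sum_{u=1}^i2^{u-i}\sum_{s=1}^{2^{i-u}}\Big\{\widehat U_u(C_{us},a)-\widehat U_{u-1}(C_{us},a)\Big\}.\tag{5}$$

The requests that these estimators make do not depend on any answers. They can therefore all be listed before a batch starts.

**Algorithm 1: Policy Learning via Multilevel Look-Ahead**

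*Input:* a nested class, levels $0=\ell_0<\dots<\ell_B=H$, and a precision $N=2^I$. Start by giving $\mathcal X$ the label $a_0$.

For $j=1,\dots,B$:

1. For each cell $C$ of level $\ell_j$, its *candidates* are the level-$\ell_j$ labels reachable from the label chosen for its ancestor of level $\ell_{j-1}$. List the requests needed for $2L-1$ copies of $\widehat V_I(C,a)$, for every such cell and candidate $a$.
2. Give each stratum $\lfloor n_j/2\rfloor$ slots. Place its requests in distinct slots and fill the rest arbitrarily. Each unit draws a uniform slot and receives the treatment in that slot of its stratum.
3. Draw $Z_j\sim\mathrm{Poisson}(\lfloor n_j/2\rfloor)$. Using only the first $Z_j$ units, answer each request with the sum of the outcomes in its stratum and slot.
4. Give each cell of level $\ell_j$ the candidate whose copies have the largest median.

*Return* the policy given by the stratum labels. If a stratum ever has too few slots, or if $Z_j>n_j$, abort and return a fixed member of $\mathcal N$.

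### 4.2 Regret Analysis

For $0\le u<v\le H$, define
$$M(u,v)=k_1\cdots k_v\cdot b_{u+1}\cdots b_H.$$

**Proposition 1.** Suppose that, for every batch $j$,
$$M(\ell_{j-1},\ell_j)\le\delta^2n_j\qquad\text{and}\qquad M(\ell-1,\ell)\le\delta^2n_j\ \text{ for all }\ell>\ell_j.\tag{6}$$
Then Algorithm 1, with $N$ chosen as in Section 5, satisfies
$$\max_{\pi\in\mathcal N}Q(\pi)-\mathbb E\,Q(\hat\pi)\le(23L)^{2H}\delta.$$
If $H=B$, then $\hat\pi\in\mathcal N$.

Approximating $\Pi$ by a nested class gives the matching upper bound.

**Theorem 2.** If $n_1\ge\dots\ge n_B$, then
$$\mathfrak R(\mathbf n)\le(c_2\log T)^{2B}\,\epsilon(\mathbf n).$$
For an arbitrary schedule, the same bound holds with an extra factor $\exp(c_2\sqrt{\log T\log\log T})$.

For fixed $B$, Theorems 1 and 2 give $\mathfrak R(\mathbf n)=\epsilon(\mathbf n)\,T^{o(1)}$, uniformly over schedules.

### 4.3 Choice of Schedule

#### 4.3.1 Scenario I: the number of batches is limited

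Combining the theorems with (1) and (2) gives the following.

**Corollary 1.** For every fixed $B$,
$$\mathfrak R_B(T)=\tilde\Theta\big(T^{-1/(2+d_B)}\big).$$
Equal batches attain this rate.

The exponent converges especially slowly when $p=q$. In that case $\log\log T$ batches fall far short of a fully sequential experiment.

**Corollary 2.** Let $p=q$ and let $T$ be large. If $B\le c_3\sqrt{\log T/\log\log T}$, then
$$\mathfrak R_B(T)\ge\exp\big(\sqrt{\log T\log\log T}\big)\,\mathfrak R_T(T).$$

*Proof.* Put $\zeta=\sqrt{\log T\log\log T}$. The difference $1/(2+p)-1/(2+d_B)$ is of order $1/B$. Theorem 2 with $\lceil\sqrt{\log T/\log\log T}\rceil$ equal batches gives $\mathfrak R_T(T)\le T^{-1/(2+p)}e^{O(\zeta)}$. Theorem 1 and (1) give
$$\mathfrak R_B(T)\ge T^{-1/(2+p)}\exp\{\Omega(\log T/B)-O(\log\log T)\}.$$
Since $\log T/B\ge\zeta/c_3$, it suffices to take $c_3$ small. ∎

#### 4.3.2 Scenario II: outcomes are delayed

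**Corollary 3.** Fix $\eta\in(0,1]$. Suppose that units arrive one at a time, and that the outcome of unit $t$ can first be used at time $t+\lceil\eta T\rceil$. The policy is chosen after all outcomes arrive. Then the minimax regret is $\tilde\Theta(T^{-1/(2+d_B)})$ with $B=\lceil1/\eta\rceil$.

*Proof.* Consecutive blocks of $\lceil\eta T\rceil$ units form at most $B$ batches, which gives the lower bound. Conversely, $(B-1)\eta<1$. For large $T$, there is thus room for $B$ equal batches of size $\Theta(T)$, separated by $B-1$ waiting periods. ∎

The exponent is therefore a step function of the ratio of the delay to the enrollment period.

#### 4.3.3 A case study: the size of a pilot

Take $n_2=n$ and $n_1=\lceil n^a\rceil$, with $0<a\le1$. By Definition 1 and the two theorems, the minimax regret is $n^{-e(a)+o(1)}$, where
$$e(a)=\max\Big\{\frac1{2+p+q},\ \min\Big\{\frac{1+a\rho}{(2+q)(1+\rho)+p},\ \frac a{2+p}\Big\}\Big\}.$$
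The pilot improves the exponent if and only if
$$a>\frac{2+\max(p,q)}{2+p+q}.$$

## 5 Proof of the Upper Bound

We first bound the error of the estimators and then show that their requests fit into the batches.

If $(9L^2)^H\delta^2>1/4$, the bound in Proposition 1 exceeds one and there is nothing to prove. Otherwise, let $N$ be the power of two with
$$\frac{D}{4(9L^2)^H\delta^2}<N\le\frac{D}{2(9L^2)^H\delta^2}.\tag{7}$$
Condition (6) gives $b_1\cdots b_H\le T$, $D\le\delta^2T$, and $\delta^2\ge1/n_j$ for all $j$. In particular $2\le N\le T$, so $1\le I\le L$.

### 5.1 Accuracy of the Value Estimates

Consider first an *ideal run*, in which every request is answered as described in Section 4.1. Let $\omega(C)$ be the average $P_X$-mass of the strata in a cell $C$. It equals the average of $\omega$ over the children of $C$. Moreover $0\le V(C,a)\le\omega(C)\le1$.

**Lemma 4.** For a cell $C$ of level $\ell$, put $\kappa_\ell=(112L)^{H-\ell}$. For every label $a$ and $1\le i\le L$,
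$$\mathbb E\big(\widehat V_i(C,a)-V(C,a)\big)^2\le\kappa_\ell2^{-i}\omega(C).\tag{8}$$
Let $\widetilde V_i(C,a)$ be the median of $2L-1$ copies. For any set $A$ of at most $T$ labels,
$$\mathbb E\max_{a\in A}\big(\widetilde V_i(C,a)-V(C,a)\big)^2\le16\kappa_\ell2^{-i}\omega(C).\tag{9}$$

*Proof.* We first derive (9) from (8). Write $\zeta$ for the right side of (8). If a median has squared error above $y$, then so do at least $L$ of its copies. By Markov's inequality and independence, this has probability at most $(4\zeta/y)^L$. Since $|A|\le2^L$ and $L\ge2$, the left side of (9) is at most
$$\int_0^\infty\min\{1,(8\zeta/y)^L\}\,dy\le16\zeta.$$

For strata, (8) follows from the variance bound on the answers. Suppose it holds at level $\ell$. Then every cell $C'$ of that level satisfies
$$\mathbb E\big(\widehat U_u(C',a)-U(C',a)\big)^2\le16\kappa_\ell2^{-u}\omega(C').$$
For $u\ge1$ this follows from (9). For $u=0$ it follows from $U(C',a)^2\le\omega(C')$.

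Now let $C$ have level $\ell-1$. The expectation of (5) telescopes to $\mathbb E\,\widehat U_i(C',a)$, for a uniform child $C'$. Its squared bias is therefore at most $16\kappa_\ell2^{-i}\omega(C)$. The summands in (5) are independent, so its variance is at most
$$\sum_{u=1}^i2^{u-i}\cdot2\cdot16\kappa_\ell\big(2^{-u}+2^{1-u}\big)\omega(C)\le96L\kappa_\ell2^{-i}\omega(C).$$
Adding the two bounds proves (8) at level $\ell-1$. ∎

Let $\Phi_j$ be the average of $V(C,\hat a(C))$ over the cells of level $\ell_j$, where $\hat a(C)$ is the chosen label. Then $D\Phi_0=\max_{\mathcal N}Q$ and $D\Phi_B=Q(\hat\pi)$.

Unrolling (4) shows that $\Phi_{j-1}$ is at most the average, over cells of level $\ell_j$, of the largest value of a candidate. Step 4 loses at most twice the largest estimation error in each cell. The average of $\omega$ over the cells of any level is $1/D$. Conditioning on earlier batches, (9) and Jensen's inequality give
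$$\mathbb E[\Phi_{j-1}-\Phi_j]\le8\sqrt{\kappa_0/(DN)}.$$
By (7), the ideal run therefore satisfies
$$\max_{\mathcal N}Q-\mathbb E\,Q(\hat\pi)\le8B\sqrt{\kappa_0D/N}\le16H(1008L^3)^{H/2}\delta.\tag{10}$$

### 5.2 Fitting the Requests into the Batches

**Lemma 5.** In the ideal run, with probability at least $1-H^2\delta^2$, every stratum has at most $n_j/2$ requests in batch $j$, for every $j$.

*Proof.* Fix a batch $j$ and condition on the earlier batches. For a cell $C$ of level $\ell\ge\ell_j$, let $\Lambda(C)$ be the sum of $2^i$ over all evaluations $\widehat V_i(C,\cdot)$ in this batch. For a stratum, this is its number of requests. Define
$$\widetilde\Lambda(C)=\Lambda(C)\prod_{v>\ell}\frac{b_v}{k_v},\qquad \Theta=\frac{N\delta^2n_j}D.$$
At level $\ell_j$, Step 1 and (6) give
$$\widetilde\Lambda(C)\le2LN\,M(\ell_{j-1},\ell_j)/D\le9L^2\Theta.$$

Let $C'$ have level $\ell>\ell_j$ and parent $C$. Condition on the list of evaluations at $C$. If a draw $C_{us}$ in (5) equals $C'$, it adds to $\Lambda(C')$ at most
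$$(2L-1)b_\ell(2^u+2^{u-1})\le3Lb_\ell2^u\le3Lb_\ell N.$$
The draws are independent, and each equals $C'$ with probability $1/k_\ell$. An evaluation $\widehat V_i$ makes $2^{i-u}$ draws for each $u\le i\le L$. The conditional mean of $\Lambda(C')$ is thus at most $3L^2b_\ell\Lambda(C)/k_\ell$. By Lemma 6, with probability at least $1-e^{-L}$,
$$\Lambda(C')\le6L^2b_\ell\Lambda(C)/k_\ell+3L^2b_\ell N.$$
Since $b_\ell\prod_{v>\ell}(b_v/k_v)=M(\ell-1,\ell)/D$, condition (6) turns this into
$$\widetilde\Lambda(C')\le6L^2\widetilde\Lambda(C)+3L^2\Theta.$$

If all these events hold, induction and (7) give $\Lambda(C)\le(9L^2)^H\Theta\le n_j/2$ for every stratum. Over all batches there are at most $H^2D$ events, and $H^2De^{-L}\le H^2D/T^2\le H^2\delta^2$. ∎

### 5.3 Expected Regret Upper Bound

**Proof of Proposition 1.** Suppose the requests of batch $j$ fit into the slots, and imagine an unlimited supply of units. By Poisson thinning, the outcome sums of the first $Z_j$ units in different stratum–slot pairs are independent. The sum for a request $(C,w)$ is compound Poisson with rate $P_X(C)$. Its mean is $V(C,w)$. Its variance is at most $P_X(C)$, because outcomes lie in $[0,1]$.

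We can thus couple Algorithm 1 to the ideal run so that they agree unless the algorithm aborts. Chebyshev's inequality gives $\mathbb P(Z_j>n_j)\le2/n_j\le2\delta^2$. With Lemma 5, the probability of aborting is at most $3H^2\delta^2$.

Values lie in $[0,1]$, so the regret exceeds the bound (10) by at most this probability. The total is at most $(23L)^{2H}\delta$. If $H=B$, each batch advances one level, so $\hat\pi\in\mathcal N$. ∎

**Proof of Theorem 2.** Write $\epsilon=\epsilon(\mathbf n)$. We may assume $\epsilon<1$. Keep only the batches supplied by Lemma 1(a), and renumber them so that $n_j\ge\Gamma_\epsilon(h_{j-1},h_j)$.

Let $1=g_0>\dots>g_H=\epsilon$ be any list of scales containing all the $h_j$, say $g_{\ell_j}=h_j$. Let $s_\ell$ be the dyadic rounding of $g_\ell$. Define a nested class as follows.

- The cells of level $\ell$ are the dyadic cubes of side $s_\ell$.
- The labels of level $\ell$ are the points of $s_\ell\mathbb Z^q\cap\mathcal W$, and $a_0=0$.
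- $\mathcal A_\ell(a)$ consists of the labels within distance $2s_{\ell-1}$ of $a$.

Then $k_\ell=(s_{\ell-1}/s_\ell)^p$, and we may take $b_\ell=(5s_{\ell-1}/s_\ell)^q$. Consequently,
$$M(u,v)\le2^{p+q}5^{qH}\,g_v^{-p}(g_u/\epsilon)^q.\tag{11}$$

Given $\pi\in\Pi$, label each cell of level $\ell\ge1$ by the grid point nearest to the value of $\pi$ at its center. Every level-$\ell$ label, including the root label, is then within $s_\ell$ of $\pi$ throughout its cell. A child's label is thus within $s_\ell+s_{\ell-1}\le2s_{\ell-1}$ of its parent's. The labeling belongs to $\mathcal N$, and Assumption 1(b) gives
$$\max_{\mathcal N}Q\ge\sup_\Pi Q-\epsilon.\tag{12}$$

*Nonincreasing schedules.* Take $g_\ell=h_\ell$, so that $H\le B$. For $\ell\ge j$,
$$h_\ell^{-p}(h_{\ell-1}/\epsilon)^q\le n_\ell\epsilon^2\le n_j\epsilon^2.$$
By (11), condition (6) holds with $\delta^2=2^{p+q}5^{qH}\epsilon^2$. Proposition 1 and (12) give the first claim.

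*Arbitrary schedules.* Fix an integer $J$ and add the scales $\epsilon^{u/J}$, for $0<u<J$, to the list. Now $H\le B+J$, and consecutive scales satisfy $(g_{\ell-1}/g_\ell)^p\le\epsilon^{-p/J}\le T^{1/J}$.

For $\ell>\ell_j$ we have $g_{\ell-1}\in[\epsilon,h_j]$. The function $g\mapsto g^{q-p}$ is monotone, so
$$g_\ell^{-p}(g_{\ell-1}/\epsilon)^q\le T^{1/J}\max\{\epsilon^{-p},\ h_j^{q-p}\epsilon^{-q}\}\le T^{1/J}\epsilon^2\,\Gamma_\epsilon(h_{j-1},h_j)\le T^{1/J}n_j\epsilon^2.$$
Also $h_j^{-p}(h_{j-1}/\epsilon)^q\le n_j\epsilon^2$. Thus (6) holds with $\delta^2=2^{p+q}5^{qH}T^{1/J}\epsilon^2$. Take $J=\lceil\sqrt{\log T/\log\log T}\rceil$, and apply Proposition 1 and (12). ∎

## 6 Finitely Many Arms: Policy Learning with Decision Trees

Two features of Theorem 2 differ from the setting of Zhan et al. (2024): treatments are continuous, and the learned policy may leave the class. A strict hierarchy needs neither feature.

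Fix $H\ge2$ and $k\ge16$, and put $K=k^H$. Let $\mathcal X=[k]^H$ and $\mathcal W=[k]^H\cup\{0\}$, where $0$ is a control arm. Let $\Pi_{k,H}$ be the class of decision trees that read one digit of the covariate at each level and then choose the next digit of the treatment. At the last level, a tree may choose control instead. The class has Natarajan dimension $K$, since every covariate value can be switched to control separately.

**Theorem 3.** Assume only that outcomes lie in $[0,1]$, and measure regret against $\Pi_{k,H}$. Let $T\ge K^{1+2/H}$.

(a) With $H$ batches, a learner that returns a member of $\Pi_{k,H}$ attains expected regret $\tilde O\big(\sqrt{K^{1+1/H}/T}\big)$.

(b) With $H-1$ batches, every learner has worst-case expected regret $\tilde\Omega\big(\sqrt{K^{1+2/H}/T}\big)$.

The hidden constants and powers of $\log T$ depend only on $H$.

*Proof.* The class is nested, with $k_\ell=k$, with $b_\ell=k$ for $\ell<H$, and with $b_H=k+1$. Hence $M(\ell-1,\ell)\le2k^{H+1}$. Proposition 1 with $H$ equal batches gives (a).

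For (b), use Lemma 3 with $B=H-1$, all $n_j=T$, and uniform $P_X$. The strata and bins are single points. For $j\le B$, let $\mathcal C_j$ group covariates by their first $j+1$ digits. Let $\xi_{j,C}$ be uniform on $[k]$ and serve as digit $j+1$ of the target. Then
$$v_j=k^{-(j+1)},\qquad r_j=k^{-(H-j)},\qquad v_jr_{j-1}=k^{-(H+2)}.$$

Take $L=\lceil\log_2K\rceil+4$, $m=\lceil16BT/k^{H+2}\rceil$ and $\Delta=1/(4\sqrt{Bm})$. Let $\phi=0$ on the control arm and $\phi=\Delta$ elsewhere. Lemma 3 gives $\mathbb P(\hat\pi(x)\in G(x))\le3/16$, so $\mathbb E\,Q(\hat\pi)\le1/2+3\gamma\Delta/16$.

The policy that plays the target where its height is $\gamma$, and control elsewhere, belongs to $\Pi_{k,H}$. Its expected value is at least $1/2+\gamma\Delta/2$. The regret is therefore at least $\gamma\Delta/4$, which proves (b). ∎

## 7 Discussion

We have determined the minimax exponent for learning against Lipschitz policies under every schedule with a fixed number of batches. Early batches are valuable because they can assess a range of treatments on a small random part of the population. Each later batch then searches a narrower range. The sizes of successive batches therefore combine multiplicatively, and no fixed number of batches attains the best exponent.

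Several questions remain open. The policy in Theorem 2 is piecewise constant, and we do not know whether a learner that must return a $1$-Lipschitz policy can attain the same rates. The logarithmic factors are large and grow with $B$, so the result identifies rates rather than practical sample sizes. We also do not treat smoother policy classes, or the welfare of the units inside the experiment.

## References

Agarwal, A., Agarwal, S., Assadi, S. and Khanna, S. (2017). Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*.

Andoni, A., Krauthgamer, R. and Onak, K. (2010). Polylogarithmic approximation for edit distance and the asymmetric query complexity. *FOCS*.

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*.

Bibaut, A., Chambaz, A., Dimakopoulou, M., Kallus, N. and van der Laan, M. (2021). Risk minimization from adaptively collected data: Guarantees for supervised and policy learning. *NeurIPS*.

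Canonne, C. and Gur, T. (2018). An adaptivity hierarchy theorem for property testing. *Computational Complexity*.

Cesa-Bianchi, N., Gaillard, P., Gentile, C. and Gerchinovitz, S. (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.

Giles, M. (2008). Multilevel Monte Carlo path simulation. *Operations Research*.

Giles, M. and Goda, T. (2019). Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI. *Statistics and Computing*.

Jiang, R. and Ma, C. (2024). Batched nonparametric contextual bandits. arXiv:2402.17732.

Jin, Y., Ren, Z., Yang, Z. and Wang, Z. (2022). Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.

Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.

Kato, M., Okumura, K., Ishihara, T. and Kitagawa, T. (2024). Adaptive experimental design for policy learning. arXiv:2401.03756.

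Kearns, M., Mansour, Y. and Ng, A. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*.

Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.

Krishnamurthy, A., Langford, J., Slivkins, A. and Zhang, C. (2020). Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *JMLR*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.

Maiti, A., Xu, Y. and Jamieson, K. (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.

Pacchiano, A., Lee, J. and Brunskill, E. (2023). Experiment planning with function approximation. *NeurIPS*.

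Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*.

Slivkins, A. (2014). Contextual bandits with similarity information. *JMLR*.

Syed, Y. and Wang, G. (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.

Zhan, R., Ren, Z., Athey, S. and Zhou, Z. (2024). Policy learning with adaptively collected data. *Management Science*. arXiv:2105.02344.

## Appendix A: An Auxiliary Lemma

The following is a standard Chernoff bound.

**Lemma 6.** Let $Z$ be a sum of independent variables with values in $[0,b]$, and suppose $\mathbb EZ\le a$. Then $\mathbb P(Z\ge2a+bL)\le e^{-L}$.

*Proof.* Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb Ee^{Z/b}\le e^{2a/b}$. Apply Markov's inequality. ∎

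## Appendix B: Proof of Main Lemmas

### B.1 Proof of Lemma 1

Fix $\epsilon\in(0,1)$, and call batch $j$ *large* if $n_j\ge\epsilon^{-2-p}$. Put
$$f_j(h)=\big(h^q/(n_j\epsilon^{2+q})\big)^{1/p}.$$
Then $h'\ge f_j(h)$ if and only if $n_j\epsilon^2\ge h'^{-p}(h/\epsilon)^q$. The same equivalence holds with both inequalities reversed.

Set $h_0=1$. For a large batch set $h_j=\min\{h_{j-1},f_j(h_{j-1})\}$, and otherwise set $h_j=h_{j-1}$. Each $f_j$ is increasing. Hence $h_B$ is the minimum of $1$ and the numbers
$$f_{j_k}\circ\dots\circ f_{j_1}(1)=\big(N_S\,\epsilon^{2+q}\big)^{-\sigma_k/p},$$
over nonempty sets $S=\{j_1<\dots<j_k\}$ of large batches. Such a number is at most $\epsilon$ exactly when $N_S\ge\epsilon^{-(2+d_k)}$. Therefore $h_B\le\epsilon$ if and only if $\epsilon\ge\epsilon(\mathbf n)$.

For (a), keep the batches with $h_j<h_{j-1}$, up to the first one with $h_j\le\epsilon$, and raise that last scale to $\epsilon$. Each kept batch is large and satisfies $h_j\ge f_j(h_{j-1})$.

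For (b), we have $h_B>\epsilon$. Each batch either is not large or satisfies $h_j\le f_j(h_{j-1})$. In both cases $n_j\le\Gamma_\epsilon(h_{j-1},h_j)$. ∎

### B.2 Proof of Lemma 2

Take the nodes $z_i=(\cos(i\pi/L)-1)/2$, for $0\le i\le L$. Let $\alpha_i$ be the value at $\gamma$ of the $i$-th Lagrange basis polynomial for these nodes. Every polynomial $f$ of degree at most $L$ satisfies $f(\gamma)=\sum_i\alpha_if(z_i)$. Since $\gamma>z_0>\dots>z_L$, the sign of $\alpha_i$ is $(-1)^i$.

Apply this identity to $f(z)=\mathsf T_L(1+2z)$, where $\mathsf T_L$ is the Chebyshev polynomial, so that $f(z_i)=(-1)^i$. Because $1+2\gamma\le\cosh(2\sqrt\gamma)$,
$$\sum_i|\alpha_i|=\mathsf T_L(1+2\gamma)\le\cosh(2L\sqrt\gamma)=\cosh1<2.$$
The measures
$$\sum_{i\text{ even}}|\alpha_i|\delta_{z_i}\qquad\text{and}\qquad\delta_\gamma+\sum_{i\text{ odd}}|\alpha_i|\delta_{z_i}$$
therefore have the same moments of orders $0,\dots,L$, and total mass at most $2$. Normalize them to obtain $\nu_0$ and $\nu_1$.

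Code the coins as $y_t\in\{\pm1\}$. Their density with respect to fair coins is $\mathbb E_{\nu_i}\prod_{t\le M}(1+2\Delta zy_t)$. By Parseval's identity, the squared $L^2$ distance between the two densities is
$$\sum_{l>L}\binom Ml(2\Delta)^{2l}\big(\mathbb E_{\nu_0}z^l-\mathbb E_{\nu_1}z^l\big)^2\le4\sum_{l>L}(4M\Delta^2)^l\le4\cdot4^{-L}.$$
The total variation distance is at most half the $L^2$ distance, hence at most $2^{-L}$. ∎
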